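# Fine-Tuning on Arbitrary Data: Every Distribution Acts as a Sparse Code Plus Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact high-dimensional predictions for fine-tuning, including the optimal rescaling in α-LoRA, are usually derived for Gaussian data. They can fail when the data contain rare features or near-duplicates. We determine what replaces them for an arbitrary distribution, assuming only a bounded covariance and a moment bound on the norm. Every feature vector splits into a code, which is a sum of boundedly many vectors from a dictionary of size $O(n)$, and a residual. The residual can be integrated out: it contributes Gaussian noise, a quadratic penalty and a smoothing of the loss, all determined by a fixed-point system. The resulting model reproduces the whole law of the fine-tuned weights to any prescribed accuracy. One splitting serves every label distribution, convex Lipschitz loss, strongly convex penalty and rescaling vector $\alpha$. We also show that the code cannot be dropped or replaced by one of fixed depth.

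## 1 Introduction

Fine-tuning adapts a large pre-trained model using a target sample whose size is often comparable to the number of trained parameters. In this regime, design choices change the test error by constant amounts, so comparing them requires exact predictions. El Firdoussi, Chayti, Seddik and Jaggi (2025) gave such a prediction for α-LoRA, which multiplies the frozen weights by a factor $\alpha$. For a ridge classifier on an isotropic Gaussian mixture, they computed the test accuracy and the best scalar $\alpha$. They list the dependence on the data model among the limitations of their theory.

That limitation runs through the field. Universality theorems identify distributions for which Gaussian formulas remain correct, and other works correct the formulas in particular models. Neither approach says what happens for a distribution about which nothing is assumed. Text gives a simple reason to ask. A feature that occurs in three training examples on average has a Poisson number of occurrences, and no central limit theorem applies to its weight.

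We prove that shared rare features are the only obstruction to a Gaussian description of the fluctuations. They need not be visible as coordinates, but a bounded number of rounds of vector quantization always finds them.

**Summary of contributions.**

1. For every data distribution with the standard normalization, we construct a sparse-plus-Gaussian model that reproduces the law of the fine-tuned weights (Theorems 4.3 and 4.4).
2. We deduce the test performance and a nearly optimal rescaling $\alpha$ of any dimension (Proposition 4.5).
3. We prove that the depth of the code must grow as the error decreases (Theorem 4.6).

## 2 Related work

**Exact asymptotics and universality.** Fixed-point descriptions of convex estimators are known for Gaussian and elliptical-type designs and for Gaussian mixtures (Donoho and Montanari, 2016; El Karoui, 2018; Thrampoulidis et al., 2018; Loureiro et al., 2021). Gaussian predictions extend to other data under concentration hypotheses or central limit theorems for projections (Seddik et al., 2020; Montanari and Saeed, 2022; Hu and Lu, 2023; Dandi et al., 2023).

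**Beyond Gaussian universality.** The closest works correct the Gaussian prediction. Mai and Liao (2024) treat linear factor mixtures, and Wen et al. (2025) treat random features in the quadratic regime. In both, a non-Gaussian component of bounded dimension survives. Yaakoubi et al. (2026) give a partly heuristic characterization for concentrated vectors, and Zhang et al. (2026) study a one-sample surrogate with general convex penalties. When the code is zero, our equations are of this general kind, and we claim no novelty for their form in that case. Takanami et al. (2026) use replicas to study independent heavy-tailed entries.

Here the non-Gaussian component can have dimension proportional to $n$. We assume no generative model, no concentration of quadratic forms and no near-orthogonality of samples. Some of the cited results cover losses that ours does not.

**Proof techniques.** The splitting combines residual vector quantization (Juang and Gray, 1982) with the energy increment used in regularity lemmas (Frieze and Kannan, 1999). Absorbing one sample into a random linear term is the idea behind objective perturbation (Chaudhuri et al., 2011). Using second derivatives to obtain Gaussian behavior is in the spirit of Chatterjee (2009). The interpolation and its Hamilton–Jacobi structure follow Guerra (2001) and Mourrat (2021). The main new steps are a Poincaré inequality and a cavity identity that hold for arbitrary data (Lemmas B.2 and B.3).

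## 3 Problem setting and Background

### 3.1 Theoretical Setting

**Pre-training phase.** The base model is independent of the target data, and we condition on it. After rescaling by $\alpha$, it assigns a score $o_\alpha(z)$ to an example $z$. The function $o_\alpha$ and the dimension of $\alpha$ are arbitrary.

**Fine-tuning phase.** We observe i.i.d. examples $z_1,\dots,z_n$ with law $P$. An example has a feature vector $x\in\mathbb R^p$ and a label $y$. Writing $\ell_z(t)=\ell(o_\alpha(z)+t,y)$, the adapter is

$$
\hat a=\arg\min_{a\in\mathbb R^p}\ \sum_{i=1}^n\ell_{z_i}(\langle x_i,a\rangle)+r(a). \tag{FT}
$$

We scale features to have norm of order one, so the natural scale of $\hat a$ is $\sqrt n$. To convert from the usual averaged objective with ridge parameter $\gamma$, divide the features by $\sqrt n$, multiply the weights by $\sqrt n$, and absorb $\gamma$ into the loss.

**Remark 3.1 (About α-LoRA).** For a network linearized in its weights, the update $\alpha\odot W^\star+W$ has the form (FT), with $a=\mathrm{vec}(W)$ and $x$ the gradient of the output. The penalty $\frac12\|W\|_F^2+\lambda\|W\|_*$ is allowed. Its nuclear term is the one induced by weight decay on the factors of $W=AB$ when their rank is unrestricted.

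### 3.2 Background

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The Wasserstein distance between the laws of two random vectors is $W_1(a,a')=\sup_f|\mathbb Ef(a)-\mathbb Ef(a')|$, where $f$ ranges over 1-Lipschitz functions.

**Definition 3.2 (Moreau envelope).** For a convex function $\ell$ and $\delta>0$, let $\ell^\delta(h)=\min_t\{\ell(t)+(h-t)^2/(2\delta)\}$.

The derivative $g=(\ell^\delta)'(h)$ is continuous and nondecreasing in $h$. It satisfies $g\in\partial\ell(h-\delta g)$ and $\partial_\delta\ell^\delta(h)=-g^2/2$. If $\ell$ is $\Lambda$-Lipschitz, then $|g|\le\Lambda$ and $|\ell-\ell^\delta|\le\Lambda^2\delta/2$.

**Definition 3.3 (Sparse code).** A random vector is a *code of depth $R$* if it is almost surely a sum of at most $R$ elements of a fixed dictionary of at most $2nR$ vectors.

## 4 Main results

The conditions on the data only fix its scale.

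**Assumption 4.1 (Growth rates).** For some $\Lambda\ge1$:

1. $p\le\Lambda n$.
2. $n\,\mathbb E[xx^\top]\preceq\Lambda I$.
3. $\mathbb E|x|^4\le\Lambda^2$.
4. Each $\ell_z$ is convex and $\Lambda$-Lipschitz, and $r:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is proper, closed and 1-strongly convex.

**Definition 4.2 (Splitting).** Let $M\ge1$ and $\eta\in(0,1]$. An *$(M,\eta)$-splitting* is a pair of functions $s(z),u(z)\in\mathbb R^p$ with

$$
s+u\in\{x,0\},\qquad |s|,|u|\le M,\qquad n\,\mathbb E[uu^\top]\preceq\Lambda I,
$$

such that, for independent copies $u_1,\dots,u_n$ of $u$,

$$
\mathbb E\max_{j\le n}|\langle u,u_j\rangle|\le\eta,
\qquad
\sup_{\|A\|\le1}\mathbb E|\langle u,As\rangle|\le\eta. \tag{1}
$$

Its *discarded mass* is $\theta=\mathbb P(s+u\ne x)$.

No independence between $s$, $u$ and $y$ is required.

We now define the equivalent model. Fix a splitting, a small regularization parameter $\kappa\in(0,1]$, vectors $m,b\in\mathbb R^p$, and positive semidefinite matrices $C,Q,S,V$. Independently draw a Poisson$(n)$ number of examples $z_i\sim P$, standard Gaussians $N_i$, and $\xi\sim\mathcal N(0,\kappa I+S)$. Set

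$$
\sigma_i^2=\kappa+u_i^\top Cu_i,\qquad
\delta_i=\kappa+u_i^\top Qu_i,\qquad
h_i(a)=\langle s_i,a\rangle+\langle u_i,m\rangle+\sigma_iN_i,
$$

and

$$
a^\circ=\arg\min_a\ \sum_i\ell_{z_i}^{\delta_i}(h_i(a))+r(a)+\langle b+\xi,a\rangle+\tfrac12(a-m)^\top V(a-m). \tag{EQ}
$$

With $g_i=(\ell_{z_i}^{\delta_i})'(h_i(a^\circ))$, the parameters are required to satisfy

$$
\begin{aligned}
m&=\mathbb Ea^\circ,& C&=\mathrm{Cov}(a^\circ),& Q&=-\mathbb E[a^\circ\xi^\top](\kappa I+S)^{-1},\\
b&=\mathbb E\sum_ig_iu_i,& S&=\mathbb E\sum_ig_i^2u_iu_i^\top,& V&=\mathbb E\sum_i\frac{g_iN_i}{\sigma_i}u_iu_i^\top .
\end{aligned} \tag{FP}
$$

> **Theorem 4.3 (Sparse-plus-Gaussian equivalence for every distribution).** For every $\varepsilon>0$ and $\Lambda\ge1$, there are $R,\kappa,n_0$ with the following property. Let $n\ge n_0$, and let the law of $x$ satisfy conditions 1–3 of Assumption 4.1. Then there is a splitting, constructed from this law alone, in which $s$ is a code of depth $R$ and $\theta\le\varepsilon$.
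>
> For every label distribution, base model, $\alpha$, loss and penalty satisfying condition 4, the system (FP) for this splitting has a solution. Every solution satisfies
> $$W_1(\hat a,a^\circ)\le\varepsilon\sqrt n,\qquad \mathbb E\,|f(\hat a)-\mathbb Ef(a^\circ)|\le\varepsilon\sqrt n$$
> for all 1-Lipschitz $f$.

In (EQ), an example interacts with the weights only through at most $R$ dictionary vectors, and $R$ does not depend on $n$, $p$ or $P$. Its residual enters through three scalars: $\langle u_i,m\rangle$, $\sigma_i$ and $\delta_i$. Collectively, the residuals produce the drift $b$, the Gaussian field $\xi$ and the extra penalty $V$.

The theorem follows from the existence of good splittings (Lemma A.3) and the following bound, which holds for any splitting.

> **Theorem 4.4 (Equivalence for a given splitting).** Under Assumption 4.1, for every $(M,\eta)$-splitting and $\kappa\in(0,1]$, the system (FP) has a solution. Every solution satisfies
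> $$\frac{W_1(\hat a,a^\circ)}{\sqrt n}\le c_\Lambda\big(\kappa^{1/4}+\theta^{1/4}+n^{-1/4}\big)+K\eta^{1/8},$$
> and $\mathrm{Var}\,f(a^\circ)\le K$ for every 1-Lipschitz $f$. Here $c_\Lambda$ depends only on $\Lambda$, and $K$ only on $(\Lambda,M,\kappa)$.

For a test loss that is 1-Lipschitz in the score, define the risk, assumed finite, and its prediction:

$$
\mathcal R_\alpha(a)=\mathbb E_z\,\ell_{\rm test}(o_\alpha(z)+\langle x,a\rangle,y),
\qquad
\mathcal R^\circ(\alpha)=\mathbb E\,\mathcal R_\alpha(a^\circ_\alpha).
$$

**Proposition 4.5 (Test performance and optimal $\alpha$).** In the setting of Theorem 4.3,

$$
\sup_\alpha\ \mathbb E\,|\mathcal R_\alpha(\hat a_\alpha)-\mathcal R^\circ(\alpha)|\le\varepsilon\sqrt\Lambda .
$$

If $\alpha^\circ$ minimizes $\mathcal R^\circ$ over any set $\mathcal A$, then

$$
\mathbb E\mathcal R_{\alpha^\circ}(\hat a_{\alpha^\circ})\le\inf_{\alpha\in\mathcal A}\mathbb E\mathcal R_\alpha(\hat a_\alpha)+2\varepsilon\sqrt\Lambda .
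$$

For $y\in\{\pm1\}$, let $E^\circ(t)=\mathbb P\big(y(o_\alpha(z)+\langle x,a^\circ\rangle)\le t\big)$. For every $t>0$, the expected classification error of $\hat a$ lies between $E^\circ(-t)-\varepsilon\sqrt\Lambda/t$ and $E^\circ(t)+\varepsilon\sqrt\Lambda/t$.

The last result shows that the depth cannot be chosen independently of the accuracy.

> **Theorem 4.6 (The code is necessary).** Fix $\Lambda\ge1$ and an integer $R\ge1$. For arbitrarily large $n$, there is a problem satisfying Assumption 4.1 with the following property. For every splitting in which $\theta\le1/4$ and $s$ takes at most $n^R$ values, every $\kappa$, and every solution of (FP),
> $$W_1(\hat a,a^\circ)\ge\frac{\sqrt n}{600\Lambda\sqrt R}.$$

A code of depth $R$ takes at most $n^{2R}$ values for large $n$. The depth in Theorem 4.3 must therefore be at least of order $\varepsilon^{-2}$. In particular, neither $s=0$ nor a single clustering into $O(n)$ groups suffices.

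## 5 Examples

### 5.1 Data without rare features

Suppose that $\mathbb E\langle x,v\rangle^4\le\Lambda/n^2$ for all unit vectors $v$. This includes the Gaussian mixture of El Firdoussi et al. Take $s=0$ and $u=x\mathbf 1_{|x|\le M}$. Bounding the maximum in (1) by an $\ell^4$ norm gives $\eta\le M(\Lambda/n)^{1/4}$.

The sum in (EQ) no longer depends on $a$. For $r(a)=|a|^2/2$, we obtain

$$
a^\circ\sim\mathcal N(m,C),\qquad m=-b,\qquad Q=(I+V)^{-1},\qquad C=Q(\kappa I+S)Q,
$$

where $b,S,V$ are expectations over a single example.

### 5.2 Data with a long tail

Let $x=s+u$, where $s$ is a combination of $\Lambda n$ fixed unit vectors whose coefficients have $\ell^1$ norm at most $M$. Suppose that $|u|\le M$ and that $u$ satisfies the fourth-moment bound above. The same calculation gives $\eta\le M(\Lambda^2/n)^{1/4}$, whatever the dependence between $s$, $u$ and $y$.

For instance, let $x=(e_j,v)$, where $j$ is a rare topic of probability $\pi_j$ and $v$ is a dense representation. Take $s=(e_j,0)$, $u=(0,v)$ and the ridge penalty. Then $b,S,V$ are supported on the dense block, and that block of $a^\circ$ is Gaussian as above. The topic weights are independent and given by

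$$
a_j^\circ=\arg\min_{t\in\mathbb R}\ \sum_{i=1}^{\nu_j}\ell_{z_i}^{\delta_i}\big(t+\langle u_i,m\rangle+\sigma_iN_i\big)+\frac{t^2}2+\xi_jt,
\qquad \nu_j\sim\mathrm{Poisson}(n\pi_j),
$$

with the $z_i$ drawn from topic $j$. The system (FP) thus involves only scalar problems, each with a bounded expected number of examples.

## 6 Conclusion and limitations

For convex fine-tuning in the proportional regime, every distribution satisfying Assumption 4.1 reduces to a sparse code interacting with Gaussian noise. The reduction determines the law of the weights, the test risk and a nearly optimal rescaling.

The sparse problem is not sol\-ved in closed form in general. If $x$ already takes only $n$ values, the reduction leaves it essentially unchanged. Our upper bound on $R$ is an iterated exponential in $1/\varepsilon$, far above the lower bound, and we do not analyze (FP) at $\kappa=0$.

The Lipschitz condition includes the logistic, hinge and Huber losses, but not the untruncated squared loss. Hard rank constraints, changing features and diverging covariance eigenvalues are also outside the theorem.

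# Appendix

Section A collects standard inequalities and constructs the splitting. Section B proves Theorem 4.4. Section C deduces Theorem 4.3 and Proposition 4.5, and Section D proves Theorem 4.6.

**Notations.** We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The constant $K$ may change from line to line. It depends only on $(\Lambda,M,\kappa)$, as do the constants in $O(\cdot)$.

## A Useful results

### A.1 General lemmas

**Lemma A.1 (Standard identities and inequalities).** Let $\Pi$ be a Poisson process with finite intensity $\mu$. The Mecke formula and the Poisson Poincaré inequality (Last and Penrose, 2017) state, for integrable and square-integrable functionals respectively, that

$$
\mathbb E\sum_{w\in\Pi}H(w,\Pi)=\int\mathbb EH(w,\Pi+w)\,\mu(dw),
\qquad
\mathrm{Var}\,H(\Pi)\le\int\mathbb E\big(H(\Pi+w)-H(\Pi)\big)^2\mu(dw).
$$

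For a standard Gaussian vector $\zeta$, one has $\mathrm{Var}\,H(\zeta)\le\mathbb E|\nabla H(\zeta)|^2$.

For i.i.d. vectors $X_1,\dots,X_k$, symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$
\mathbb E\sup_{|v|\le1}\sum_{i\le k}|\langle X_i,v\rangle|
\le k\sup_{|v|\le1}\mathbb E|\langle X_1,v\rangle|+4\sqrt k\,\|X_1\|_2. \tag{2}
$$

**Lemma A.2 (Frobenius bounds).** For random vectors $X,X'$, a matrix $A$, and the residual $u$ of a splitting,

$$
|\mathbb E[X'X^\top]|\le\|X'\|_2\,\|\mathbb EXX^\top\|^{1/2},
\qquad
n\mathbb E(u^\top Au)^2\le M^2\Lambda|A|^2 .
$$

*Proof.* For the first bound, $\mathbb E\langle X',AX\rangle\le\|X'\|_2\,|A|\,\|\mathbb EXX^\top\|^{1/2}$ for every $A$. For the second, use $(u^\top Au)^2\le M^2|Au|^2$. ∎

### A.2 Construction of the splitting

**Lemma A.3 (Residual quantization).** Suppose that conditions 2 and 3 of Assumption 4.1 hold. Let $M\ge1$, and let the integer $R$ be large enough that $\eta:=M\Lambda\sqrt{2/\log R}\le1$. Then there is an $(M,\eta)$-splitting, given by functions of $x$, with $s$ a code of depth $R$ and $\theta\le8\Lambda/M^2$.

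*Proof.* Start from $u^{(0)}=x$. Given $u^{(k)}$, consider partitions $\mathcal P$ of feature space into at most $2n$ cells. Choose one for which $\mathbb E|\mathbb E[u^{(k)}\mid\mathcal P]|^2$ is at least half its supremum, and set

$$
\mu^{(k+1)}=\mathbb E[u^{(k)}\mid\mathcal P],\qquad
u^{(k+1)}=u^{(k)}-\mu^{(k+1)},\qquad
e_{k+1}=\mathbb E|\mu^{(k+1)}|^2 .
$$

By orthogonality, this step subtracts $\mathbb E[\mu^{(k+1)}\mu^{(k+1)\top}]$ from the second-moment matrix of the residual. Hence

$$
n\mathbb E[u^{(k)}u^{(k)\top}]\preceq\Lambda I,\qquad
\mathbb E|u^{(k)}|^2\le\Lambda,\qquad
\sum_ke_k\le\Lambda .
$$

Since $\sum_{j\le R}1/j\ge\log R$, some $k<R$ satisfies

$$
(k+1)e_{k+1}\le\Lambda/\log R. \tag{3}
$$

Fix this $k$. Suppose that $v=v(x)$ takes at most $n$ values. Multiply it by a sign so that its inner product with $u^{(k)}$ is nonnegative. The result takes at most $2n$ values. Conditioning on it and applying Cauchy–Schwarz gives

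$$
\mathbb E|\langle u^{(k)},v\rangle|\le\sqrt{2e_{k+1}}\,\|v\|_2. \tag{4}
$$

Let $\mathcal G=\{|x|\le M/2,\ |u^{(k)}|\le M/2\}$, and put

$$
u=u^{(k)}\mathbf 1_{\mathcal G},\qquad s=\mathbf 1_{\mathcal G}\sum_{j\le k}\mu^{(j)} .
$$

Markov's inequality gives $\mathbb P(\mathcal G^c)\le8\Lambda/M^2$. Only (1) remains to be checked.

For its first part, condition on $u_1,\dots,u_n$, and let $v(x)$ be the copy attaining the maximum. Then (4) gives the bound $M\sqrt{2e_{k+1}}$.

For its second part, $A\mu^{(j)}$ takes at most $2n$ values. Merging the cells of the sign-refined partition is not needed: split the $2n$ cells defining $\mu^{(j)}$ according to the sign of $\langle u^{(k)},A\mu^{(j)}\rangle$, and treat the positive and negative parts separately. For either sign, let $v_1,\dots,v_{2n}$ be the normalized signed values, taking $v_l=0$ for a zero value. Each part is at most

$$
\sqrt{e_j}\ \Big\|\max_l\langle u^{(k)},v_l\rangle_+\Big\|_2 .
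$$

To keep the estimate in terms of conditional means, we use the following sharper form of (4). For any disjoint events $B_1,\dots,B_{2n}$, define

$$
\mathcal E(B_1,\dots,B_{2n})=\sum_l\frac{|\mathbb E[u^{(k)}\mathbf 1_{B_l}]|^2}{\mathbb P(B_l)},
$$

omitting null events. Any $n$ disjoint events, together with their complement, form a partition into at most $2n$ cells, so their contribution to such a sum is at most $2e_{k+1}$. The sign-refined partition has at most $4n$ cells, so its total is at most $8e_{k+1}$. Conditioning on that partition gives

$$
\mathbb E|\langle u^{(k)},A\mu^{(j)}\rangle|\le\sqrt{8e_{k+1}e_j}.
$$

Summing over $j\le k$ and using (3),

$$
\mathbb E|\langle u,As\rangle|\le\sqrt{8e_{k+1}k\Lambda}\le2\Lambda\sqrt{2/\log R}.
$$

This is at most $\eta$ when $M\ge2$, and so is the bound for the first part. If $M<2$, then $8\Lambda/M^2>1$, and $s=u=0$ proves the statement. ∎

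## B Analysis of the fine-tuned model

### B.1 An interpolating model

Fix a splitting and $\kappa$. After subtracting constants, assume that $\ell_z(0)=0$.

Let $c_0=\min\{1/4,\kappa/(2M^2)\}$. Let $\mathcal Y$ be the set of quadruples $Y=(C,Q,S,V)$ of symmetric matrices such that all four are $\succeq-c_0I$ and $S\preceq(\Lambda^3+1)I$. On $\mathcal Y$,

$$
\sigma_i^2,\delta_i\ge\kappa/2,
\qquad
\tfrac\kappa2I\preceq\Omega:=\kappa I+S\preceq KI .
$$

We will also perturb the penalty. Let $\tilde r=r+\Psi$, where $\Psi$ is Lipschitz and $\Psi+|\cdot|^2/8$ is convex. Then $\tilde r$ is $3/4$-strongly convex. Constants below do not depend on $\Psi$.

Let $\Pi=\{(z_i,N_i)\}$ be a Poisson process of intensity $nP\otimes\mathcal N(0,1)$. Let $\xi=\Omega^{1/2}\zeta_0$, where $\zeta_0$ is an independent standard Gaussian vector. For $\tau\in[0,1]$ and a square-integrable random vector $a=a(\Pi,\zeta_0)$, write $\tilde a=a-\mathbb Ea$ and define

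$$
\begin{aligned}
h_i&=\langle s_i,a\rangle+\langle u_i,\mathbb Ea\rangle+\sqrt\tau\,\langle u_i,\tilde a\rangle+\sigma_iN_i,\\
\mathcal L_{\tau,Y}(a)&=\mathbb E\Big[\sum_i\ell_{z_i}^{\delta_i}(h_i)+\tilde r(a)+\langle\xi,a\rangle+\tfrac12\tilde a^\top V\tilde a\Big].
\end{aligned}
$$

This functional is proper, lower semicontinuous and $1/2$-strongly convex on $L^2$. Denote its minimum by $F(\tau,Y)$, and from now on let $a$ be its unique minimizer. Put

$$
g_i=(\ell_{z_i}^{\delta_i})'(h_i),\qquad m=\mathbb Ea,\qquad b=\mathbb E\sum_ig_iu_i,\qquad \phi=s+\sqrt\tau\,u .
$$

The definition of a splitting gives $|\phi|\le K$ and $n\mathbb E\phi\phi^\top\preceq KI$. The necessary and sufficient optimality condition is

$$
-\sum_ig_i\phi_i-(1-\sqrt\tau)b-\xi-V(a-m)\in\partial\tilde r(a)\quad\text{a.s.} \tag{5}
$$

Here $g_i=\psi_{z_i}(\langle\phi_i,a\rangle+\sigma_iN_i)$, where

$$
\psi_z(h)=(\ell_z^{\delta_z})'\big(h+(1-\sqrt\tau)\langle u,m\rangle\big).
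$$

With $m$ and $b$ frozen, (5) is the optimality condition of an ordinary $1/2$-strongly convex problem in $\mathbb R^p$. It defines $a$ for every configuration $\Pi$ and every $\xi$. **Whenever we add an example or shift $\xi$, we keep $m$ and $b$ frozen.**

The map $\xi\mapsto a$ is the gradient of a concave function and is 2-Lipschitz. Thus $J=-\nabla_\xi a$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq2I$. Also, $|a|$ grows at most linearly in $|\xi|$ and the number of examples. This justifies the integrations below for *moderate* functions, meaning $C^1$ functions that grow at most exponentially together with their gradients.

Define $\hat Y(\tau,Y)=(\hat C,\hat Q,\hat S,\hat V)$ by

$$
\hat C=\mathrm{Cov}(a),\qquad
\hat Q=\mathbb EJ,\qquad
\hat S=\mathbb E\sum_ig_i^2u_iu_i^\top,\qquad
\hat V=\mathbb E\sum_i\frac{g_iN_i}{\sigma_i}u_iu_i^\top .
$$

Gaussian integration by parts gives $\hat Q=-\mathbb E[a\xi^\top]\Omega^{-1}$. When $\Psi=0$, the two endpoints are as follows.

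- By (5), solutions of (FP) correspond exactly to positive semidefinite fixed points $Y=\hat Y(0,Y)$, and then $a=a^\circ$. Any solution has $S\preceq\Lambda^3I$, so it lies in $\mathcal Y$.
- At $(\tau,Y)=(1,0)$, the vector $a$ solves a Poissonized and smoothed version of (FT), with features $s+u$.

### B.2 The effect of one example

Adding an example shifts $\xi$ by a random multiple of its feature vector. Monotonicity lets us express this shift through the solution that does not contain the example.

**Lemma B.1 (One more example).** Fix $\Pi$ and a new point $(z,N)$. Let $a^+$ be the solution after adding it, and let $g=\psi_z(\langle\phi,a^+\rangle+\sigma_zN)$. Write $\xi=\chi+\chi'$, where $\chi\sim\mathcal N(0,\Omega_1)$ is independent of $\chi'$ and $\Omega_1\succ0$. Set

$$
\Theta_t=\exp\big(t\,\phi^\top\Omega_1^{-1}\chi-\tfrac{t^2}2\phi^\top\Omega_1^{-1}\phi\big).
$$

For every moderate $H(t,a)$,

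$$
\mathbb E_\chi[H(g,a^+)-H(0,a)]
=\mathbb E_\chi\int_0^{\psi_z(\langle\phi,a\rangle+\sigma_zN)}\Theta_t\big(\partial_tH(t,a)-\langle\nabla_aH(t,a),J\phi\rangle\big)\,dt. \tag{6}
$$

*Proof.* Condition (5) gives $a^+=a(\xi+g\phi)$. The function

$$
t\longmapsto\psi_z\big(\langle\phi,a(\xi+t\phi)\rangle+\sigma_zN\big)-t
$$

is strictly decreasing and vanishes at $g$. Therefore

$$
t<g\iff t<\psi_z\big(\langle\phi,a(\xi+t\phi)\rangle+\sigma_zN\big). \tag{7}
$$

The fundamental theorem of calculus gives

$$
H(g,a^+)-H(0,a)=\int_{-\Lambda}^{\Lambda}(\mathbf 1_{t<g}-\mathbf 1_{t<0})\,\frac d{dt}H(t,a(\xi+t\phi))\,dt .
$$

The chain rule holds for almost every $(t,\chi)$, because $a$ is Lipschitz. By (7), for each fixed $t$ the integrand depends on $\chi$ only through $\chi+t\phi$. The law of $\chi+t\phi$ has density $\Theta_t$ with respect to the law of $\chi$. Changing measure and applying Fubini's theorem proves (6). ∎

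For the next two lemmas, set $\rho=\sqrt\kappa/2$ and realize $\xi=\rho\zeta+\xi'$. Here $\zeta$ is standard Gaussian, and $\xi'$ is independent of it with covariance $\Omega-\rho^2I\succeq(\kappa/4)I$.

**Lemma B.2 (Poincaré inequality).** For every moderate $H$,

$$
\mathrm{Var}\,H(a,\zeta)\le K\,\mathbb E|\nabla H(a,\zeta)|^2 .
$$

In particular, $\|\hat C\|\le K$ and $\mathbb E|\tilde a|^2\le Kn$.

*Proof.* Given $\Pi$, the pair $(a,\zeta)$ is a $K$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincaré inequality therefore bounds $\mathbb E\,\mathrm{Var}(H\mid\Pi)$ as required.

Let $\bar H(\Pi)=\mathbb E[H\mid\Pi]$. Apply (6) with $\chi=\xi'$ and $\zeta$ fixed, and then integrate over $\zeta$. For $w=(z,N)$,

$$
\bar H(\Pi+w)-\bar H(\Pi)=-\mathbb E\big[\lambda_w\langle J\nabla_aH,\phi\rangle\mid\Pi\big],
\qquad
|\lambda_w|\le\int_{-\Lambda}^\Lambda\Theta_t\,dt .
$$

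Since $\mathbb E\Theta_t^2\le K$ for $|t|\le\Lambda$, the square of this difference is at most $K\,\mathbb E[\langle J\nabla_aH,\phi\rangle^2\mid\Pi]$.

The vector $J\nabla_aH$ does not depend on $w$. Integrating against the intensity and using $n\mathbb E\phi\phi^\top\preceq KI$, we obtain $\mathrm{Var}\,\bar H\le K\mathbb E|\nabla_aH|^2$ from Lemma A.1. Add the two variances. The last assertions follow by taking $H$ linear and using $p\le\Lambda n$. ∎

By (7), $g$ is nondecreasing in $N$, so $0\le\mathbb E[gN\mid z]\le\Lambda$. The Mecke formula and Lemma B.2 now show that $\hat Y$ always belongs to a fixed compact convex set

$$
\mathcal Y_0=\{0\preceq C,Q,V\preceq KI,\ \ 0\preceq S\preceq\Lambda^3I\}\subset\mathcal Y. \tag{8}
$$

### B.3 The cavity identity

**Lemma B.3 (Cavity identity).** Uniformly in $\tau\in[0,1]$ and $Y\in\mathcal Y$,

$$
\mathbb E\sum_ig_i\langle u_i,\tilde a\rangle
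=\sqrt\tau\big(\langle\hat C,\hat V\rangle-\langle\hat Q,\hat S\rangle\big)+O(n\eta^{1/4}).
$$

*Proof.* **Step 1: an exact formula.** For $h,v\in\mathbb R$, define

$$
\lambda_z(h,v)=\mathbb E_N\int_0^{\psi_z(h+\sigma_zN)}\exp\Big(\frac{tv}\rho-\frac{t^2|\phi|^2}{2\rho^2}\Big)dt .
$$

Derivatives in $h$ can be placed on the Gaussian density of $N$. Hence $\lambda_z$ is smooth, and its derivatives of order at most two are bounded by $Ke^{K|v|}$.

We evaluate these functions at $(h,v)=(\langle\phi,a\rangle,\langle\phi,\zeta\rangle)$, with $z$ independent of $(a,\zeta)$. Set

$$
B(a,\zeta)=n\,\mathbb E_z[u\,\lambda_z],
\qquad\text{so that}\qquad
\nabla_aB=n\mathbb E_z[u\phi^\top\partial_h\lambda_z],\quad
\nabla_\zeta B=n\mathbb E_z[u\phi^\top\partial_v\lambda_z].
$$

Apply (6) with $\chi=\rho\zeta$. The choices $H=t$, followed by multiplication by $N/\sigma_z$, and $H=t^2$ give

$$
\mathbb E[gN/\sigma_z\mid z]=\mathbb E[\partial_h\lambda_z\mid z],
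\qquad
\mathbb E[g^2\mid z]=2\rho\,\mathbb E[\partial_v\lambda_z\mid z]. \tag{9}
$$

The choice $H=t\langle u,a-m\rangle$, together with the Mecke formula, gives

$$
\mathbb E\sum_ig_i\langle u_i,\tilde a\rangle=\mathbb E\langle B,\tilde a\rangle-\rho\,\mathbb E\langle\nabla_\zeta B,J\rangle. \tag{10}
$$

**Step 2: $B$ is nearly affine.** Let primes refer to an independent example $z'$. The squared Frobenius norm of the second derivative of $B$ is

$$
|\nabla^2B|^2=n^2\,\mathbb E_{z,z'}\big[\langle u,u'\rangle\langle\phi,\phi'\rangle^2\langle\nabla^2\lambda_z,\nabla^2\lambda_{z'}\rangle\big].
$$

For fixed $z,z'$, the last factor has expected absolute value at most $K$, because $\langle\phi,\zeta\rangle$ and $\langle\phi',\zeta\rangle$ are Gaussian with bounded variance. Using $n$ independent copies of $z'$, we get

$$
\mathbb E|\nabla^2B|^2\le Kn\,\mathbb E\Big[\max_{j\le n}|\langle u,u_j\rangle|\sum_{j\le n}\langle\phi,\phi_j\rangle^2\Big].
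$$

The maximum is at most $M^2$, so by (1) its $L^2$ norm is at most $M\sqrt\eta$. Given $z$, the sum has independent bounded nonnegative terms and mean at most $K$, so its $L^2$ norm is at most $K$. Thus $\mathbb E|\nabla^2B|^2\le Kn\sqrt\eta$.

Apply Lemma B.2 first to the entries of $\nabla B$, and then to those of $B-(\mathbb E\nabla_aB)a-(\mathbb E\nabla_\zeta B)\zeta$. This yields

$$
\begin{aligned}
\mathbb E|\nabla B-\mathbb E\nabla B|^2&\le Kn\sqrt\eta,\\
\mathbb E\big|B-\mathbb EB-(\mathbb E\nabla_aB)\tilde a-(\mathbb E\nabla_\zeta B)\zeta\big|^2&\le Kn\sqrt\eta .
\end{aligned} \tag{11}
$$

**Step 3: grouping the terms.** We have $\|\tilde a\|_2\le K\sqrt n$, $|J|\le K\sqrt n$ and $\mathbb E[\tilde a\zeta^\top]=-\rho\hat Q$. By (11) and Cauchy–Schwarz, the right side of (10) equals

$$
\langle\mathbb E\nabla_aB,\hat C\rangle-2\rho\,\langle\mathbb E\nabla_\zeta B,\hat Q\rangle+O(n\eta^{1/4}).
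$$

By (9), the two main terms add up to

$$
\mathbb E\sum_i\Big(\frac{g_iN_i}{\sigma_i}\,u_i^\top\hat C\phi_i-g_i^2\,u_i^\top\hat Q\phi_i\Big).
$$

Substitute $\phi_i=s_i+\sqrt\tau u_i$. The matrices $\hat C$ and $\hat Q$ are deterministic and have norm at most $K$. The terms containing $s_i$ are therefore $O(n\eta)$ by the second part of (1). The remaining terms give the stated formula. ∎

### B.4 Dependence on the parameters

**Lemma B.4 (Stability).** Fix $\tau$. Consider parameters $Y,Y'\in\mathcal Y$ and admissible penalties whose perturbations $\Psi,\Psi'$ differ by an $\omega$-Lipschitz function. Then

$$
\|a'-a\|_2+|\hat Y'-\hat Y|\le K(|Y'-Y|+\omega).
$$

*Proof.* Use the same $(\Pi,\zeta_0)$ in both problems, and let $\Delta$ denote primed minus unprimed. Monotonicity of $\partial\ell_z$ gives

$$
\mathbb E\sum_i\Delta g_i\,\Delta(h_i-\delta_ig_i)\ge0 .
$$

If $v$ is the left side of (5), strong convexity gives $\langle\Delta v,\Delta a\rangle\ge\frac34|\Delta a|^2-\omega|\Delta a|$. Take expectations and add the two inequalities. The terms coupling $\Delta g$ to $\Delta a$ cancel, including those involving $m$ and $b$. Since $\delta_i'\ge\kappa/2$ and $V'\succeq-I/4$, what remains is

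$$
\begin{aligned}
\tfrac12\|\Delta a\|_2^2+\tfrac\kappa2\,\mathbb E\sum_i(\Delta g_i)^2
\le{}&\omega\|\Delta a\|_2+\mathbb E\sum_i\Delta g_i(N_i\Delta\sigma_i-g_i\Delta\delta_i)\\
&-\mathbb E\langle\Delta\xi+(\Delta V)\tilde a,\Delta a\rangle .
\end{aligned}
$$

Lemma A.2 gives $n\mathbb E[(\Delta\sigma)^2+(\Delta\delta)^2]\le K|\Delta Y|^2$. Lemma B.2 gives $\|(\Delta V)\tilde a\|_2\le K|\Delta V|$. A Lipschitz scalar function applied to symmetric matrices is Lipschitz in Frobenius norm, so $|\Delta(\Omega^{\pm1/2})|\le K|\Delta S|$. Cauchy–Schwarz now yields

$$
\|\Delta a\|_2^2+\mathbb E\sum_i(\Delta g_i)^2\le K(|\Delta Y|+\omega)^2. \tag{12}
$$

To bound $\Delta\hat C$ and $\Delta\hat Q$, apply the first part of Lemma A.2 to

$$
\Delta\hat C=\mathbb E[(\Delta\tilde a)\tilde a^\top]+\mathbb E[\tilde a'(\Delta\tilde a)^\top],
\qquad
\hat Q=-\mathbb E[a\zeta_0^\top]\Omega^{-1/2},
$$

using $\|\hat C\|,\|\hat C'\|,\|\mathbb E[a\zeta_0^\top]\|\le K$. For every matrix $A$,

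$$
|\langle A,\Delta\hat V\rangle|\le\Big(\mathbb E\sum_i\big(\Delta(g_i/\sigma_i)\big)^2\Big)^{1/2}\big(n\mathbb E[N^2(u^\top Au)^2]\big)^{1/2}\le K(|\Delta Y|+\omega)|A| .
$$

The same argument with $\Delta(g_i^2)$ bounds $\Delta\hat S$. ∎

Take $\Psi=0$. By (8) and Lemma B.4, $\hat Y(0,\cdot)$ maps $\mathcal Y_0$ continuously into itself. Brouwer's theorem shows that **(FP) has a solution**. The variance bound in Theorem 4.4 follows from Lemma B.2 after mollifying $f$.

Define the symmetric linear map $T(C,Q,S,V)=\frac12(V,-S,-Q,C)$. It satisfies $|TY|=|Y|/2$ and $\langle Y,TY\rangle=\langle C,V\rangle-\langle Q,S\rangle$.

**Lemma B.5 (Derivatives of the minimum).** The function $F$ is $C^1$ in $(\sqrt\tau,Y)$, and

$$
\nabla_YF=T\hat Y,
\qquad
\partial_\tau F=\tfrac12\langle\hat Y,T\hat Y\rangle+O(n\eta^{1/4}\tau^{-1/2}).
$$

*Proof.* The parameter-dependent part of $\mathcal L$ has derivatives in $(\sqrt\tau,Y)$ that are jointly continuous in the parameters and in $a\in L^2$. Locally in the parameters, they are bounded on bounded subsets of $L^2$. Strong convexity then makes the minimizer continuous in the parameters. An increment of $F$ lies between the increments of $\mathcal L$ evaluated at the two minimizers. We may therefore differentiate with $a$ held fixed.

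Direct differentiation gives $\nabla_CF=\hat V/2$, $\nabla_QF=-\hat S/2$ and $\nabla_VF=\hat C/2$. Since $\mathbb E[a\zeta_0^\top]=-\hat Q\Omega^{1/2}$ and $\hat Q$ is symmetric, the variation in $S$ is

$$
\mathbb E\langle d(\Omega^{1/2})\zeta_0,a\rangle=-\operatorname{Tr}\big(\hat Q\,\Omega^{1/2}d(\Omega^{1/2})\big)=-\tfrac12\langle\hat Q,dS\rangle .
$$

Finally, $\partial_\tau F=(2\sqrt\tau)^{-1}\mathbb E\sum_ig_i\langle u_i,\tilde a\rangle$, and Lemma B.3 applies. ∎

### B.5 Comparing the endpoints

Let $Y^*\in\mathcal Y_0$ come from any solution of (FP), and put $\omega=\sqrt n\,\eta^{1/8}$. For quadruples $D$ of symmetric matrices with operator norms at most $c_0$, define

$$
\Gamma(\tau,D)=F\big(\tau,(1-\tau)Y^*+D\big)-\langle TY^*,D\rangle+\tfrac\tau2\langle Y^*,TY^*\rangle .
$$

The argument of $F$ stays in $\mathcal Y$. Lemma B.5 gives

$$
\nabla_D\Gamma=T(\hat Y-Y^*),
\qquad
\partial_\tau\Gamma=\tfrac12\langle\hat Y-Y^*,T(\hat Y-Y^*)\rangle+O(\omega^2\tau^{-1/2}).
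$$

Consequently,

$$
|\partial_\tau\Gamma|\le|\nabla_D\Gamma|^2+K\omega^2\tau^{-1/2}. \tag{13}
$$

**Lemma B.6 (The fixed point persists).** For $\Psi=0$, the function $q(\tau)=|\nabla_D\Gamma(\tau,0)|$ is at most $K\omega$ on $[0,1]$.

*Proof.* We have $q(0)=0$. By Lemma B.4, $\nabla_D\Gamma$ is $L$-Lipschitz in $D$ for some $L\le K$. By (8), its four components have operator norm at most $K$. Choose $c=c(\Lambda,M,\kappa)>0$ so that $cL\le1/4$ and $c\nabla_D\Gamma$ is always an allowed value of $D$.

Consider an interval with left endpoint $\tau_0$ and length at most $c/12$. Let $\bar q$ be the supremum of $q$ on it. For $\tau$ in this interval, take $D=c\nabla_D\Gamma(\tau,0)$. Taylor's inequality gives

$$
\begin{aligned}
\Gamma(\tau,D)-\Gamma(\tau,0)&\ge\tfrac78c\,q(\tau)^2,\\
\Gamma(\tau_0,D)-\Gamma(\tau_0,0)&\le c\,q(\tau)q(\tau_0)+\tfrac18c\,q(\tau)^2 .
\end{aligned}
$$

The difference of the left sides is therefore at least $\frac c2q(\tau)^2-c\,q(\tau_0)^2$.

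On the interval, $|\nabla_D\Gamma(\cdot,D)|\le5\bar q/4$. Integrating (13) at $D$ and at $0$ bounds the same difference above by $\frac c4\bar q^2+K\omega^2$. Taking the supremum over $\tau$ gives

$$
\bar q^2\le4q(\tau_0)^2+K\omega^2 .
$$

Iterate over $\lceil12/c\rceil$ consecutive intervals. ∎

Let $a_\tau$ be the minimizer at $(\tau,(1-\tau)Y^*)$ with $\Psi=0$. In particular, $a_0=a^\circ$.

**Lemma B.7 (Equivalence of the laws).** $W_1(a_1,a_0)\le K\omega$.

*Proof.* Let $f$ be 1-Lipschitz, and set

$$
\bar f(a)=\sup_{a'}\Big\{f(a')-\frac{|a-a'|^2}{8\omega}\Big\}.
$$

Then $\bar f$ is 1-Lipschitz, $f\le\bar f\le f+2\omega$, and $\bar f+|\cdot|^2/(8\omega)$ is convex. Hence $\Psi=\omega\bar f$ is an admissible $\omega$-Lipschitz perturbation. Mark perturbed quantities with a superscript $\Psi$, keeping the same $Y^*$.

Lemmas B.4 and B.6 give $|\nabla_D\Gamma^\Psi(\tau,0)|\le K\omega$ for all $\tau$. Integrating (13) for both penalties yields

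$$
|\Gamma(1,0)-\Gamma(0,0)|+|\Gamma^\Psi(1,0)-\Gamma^\Psi(0,0)|\le K\omega^2. \tag{14}
$$

Evaluating each objective at the other's minimizer gives

$$
\omega\,\mathbb E\bar f(a_\tau^\Psi)\le\Gamma^\Psi(\tau,0)-\Gamma(\tau,0)\le\omega\,\mathbb E\bar f(a_\tau).
$$

By Lemma B.4, $\|a_\tau^\Psi-a_\tau\|_2\le K\omega$. The middle term is therefore $\omega\,\mathbb Ef(a_\tau)+O(\omega^2)$. Comparing $\tau=0$ with $\tau=1$ through (14) gives $|\mathbb Ef(a_1)-\mathbb Ef(a_0)|\le K\omega$. ∎

### B.6 Returning to the original problem

It remains to compare $\hat a$ with

$$
a_1=\arg\min_a\ \sum_{i\le\nu}\ell_{z_i}^\kappa\big(\langle s_i+u_i,a\rangle+\sqrt\kappa N_i\big)+r(a)+\sqrt\kappa\,\langle\zeta_0,a\rangle,
\qquad \nu\sim\mathrm{Poisson}(n).
$$

We use the same sequence of examples in both problems. By strong convexity, adding or deleting the examples indexed by a set $\mathcal I$ moves the minimizer by at most

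$$
\Lambda\sup_{|v|\le1}\sum_{i\in\mathcal I}|\langle x_i,v\rangle| .
$$

**Discarded examples.** Apply (2) with $k=n$ and $X=x\mathbf 1_{s+u\ne x}$. Assumption 4.1 gives $\mathbb E|\langle X,v\rangle|\le\sqrt{\Lambda\theta/n}$ and $\|X\|_2\le\sqrt\Lambda\,\theta^{1/4}$. The expected displacement is at most $c_\Lambda\theta^{1/4}\sqrt n$.

**Sample size.** Condition on $\nu$ and apply (2) with $k=|\nu-n|$. Since $\mathbb E|\nu-n|\le\sqrt n$, the expected displacement is at most $c_\Lambda n^{1/4}$.

**Smoothing.** Modifying the losses changes the objective uniformly by at most

$$
Z=\sum_{i\le\nu}\big(\Lambda^2\kappa/2+\Lambda\sqrt\kappa\,|N_i|\big).
$$

It therefore moves the minimizer by at most $\sqrt{2Z}$. The linear term moves it by at most $\sqrt\kappa|\zeta_0|$. The total expected displacement is at most $c_\Lambda\kappa^{1/4}\sqrt n$.

Adding these bounds to Lemma B.7 proves Theorem 4.4. ∎

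## C Arbitrary data and optimal $\alpha$

**Proof of Theorem 4.3.** Use the splitting of Lemma A.3 and choose the constants in the following order.

1. Choose $M$ so that $8\Lambda/M^2\le\varepsilon$ and $c_\Lambda(8\Lambda/M^2)^{1/4}\le\varepsilon/8$.
2. Choose $\kappa$ so that $c_\Lambda\kappa^{1/4}\le\varepsilon/8$. This fixes the constant $K$ of Theorem 4.4.
3. Choose $R$ so that $\eta\le1$ and $K\eta^{1/8}\le\varepsilon/8$.
4. Choose $n_0$ so that $c_\Lambda n_0^{-1/4}\le\varepsilon/8$ and $\sqrt K\le\varepsilon\sqrt{n_0}/2$.

Theorem 4.4 gives $W_1(\hat a,a^\circ)\le\varepsilon\sqrt n/2$. An optimal coupling and the variance bound then give

$$
\mathbb E|f(\hat a)-\mathbb Ef(a^\circ)|\le W_1(\hat a,a^\circ)+\sqrt K\le\varepsilon\sqrt n .
$$

None of these choices involves the labels, base model, $\alpha$, loss or penalty. ∎

**Proof of Proposition 4.5.** We have

$$
|\mathcal R_\alpha(a)-\mathcal R_\alpha(a')|\le\mathbb E|\langle x,a-a'\rangle|\le\sqrt{\Lambda/n}\,|a-a'| .
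$$

Theorem 4.3 gives the first claim, uniformly in $\alpha$. Applying it at $\alpha^\circ$ and at an arbitrary $\alpha\in\mathcal A$ gives the second. For the third, bound $\mathbf 1_{(-\infty,0]}$ below and above by the $1/t$-Lipschitz ramps that decrease from one to zero on $[-t,0]$ and on $[0,t]$. ∎

## D Necessity of the code

**Proof of Theorem 4.6.** Let $k=32R$, and let $p=n$ be a large multiple of $k$. Divide the coordinates into $k$ equal blocks. Independently in each block, give $x$ one uniformly chosen nonzero coordinate, equal to $\pm k^{-1/2}$ with a fair sign. Then $|x|=1$ and $n\mathbb Exx^\top=I$.

Take $\ell_z(t)=-t$ and $r(a)=|a|^2/2$. The solution $\hat a=\sum_ix_i$ belongs to the lattice $k^{-1/2}\mathbb Z^n$.

**The residual is large.** A unit vector $v$ has at most $16k$ coordinates exceeding $1/(4\sqrt k)$ in absolute value. The other coordinates contribute at most $1/4$ to $|\langle v,x\rangle|$. By Cauchy–Schwarz, $|\langle v,x\rangle|>1/2$ therefore requires $x$ to hit more than $k/16$ of the large coordinates. Thus

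$$
\mathbb P(|\langle v,x\rangle|>1/2)\le2^k(16k^2/n)^{2R}.
$$

Take a union bound over the directions of the at most $n^R$ values of $s$. With probability tending to one, uniformly over splittings, $|x-s|^2\ge3/4$. Since $\theta\le1/4$, we get $\mathbb E|u|^2\ge1/2$ for large $n$.

**The equivalent model is far from the lattice.** Here $g_i=-1$, so (FP) gives $V=0$, $S=n\mathbb Euu^\top$ and

$$
a^\circ=\sum_is_i-b-\xi .
$$

We have $\operatorname{Tr}S\ge n/2$ and $S\preceq\Lambda I$. At least $n/(4\Lambda)$ coordinates of $\xi$ therefore have variance at least $1/4$.

Condition on the examples. Modulo $k^{-1/2}$, each corresponding coordinate of $a^\circ$ has density at most $\sqrt k+2\le3\sqrt k$, by unimodality of the Gaussian density. Its distance to $k^{-1/2}\mathbb Z$ exceeds $1/(12\sqrt k)$ with probability at least $1/2$.

Distance to the lattice is 1-Lipschitz and vanishes at $\hat a$. Bounding the Euclidean norm below by $n^{-1/2}$ times the $\ell^1$ norm, we conclude that

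$$
W_1(\hat a,a^\circ)\ge\frac1{\sqrt n}\cdot\frac n{4\Lambda}\cdot\frac1{24\sqrt k}\ge\frac{\sqrt n}{600\Lambda\sqrt R}. \qquad ∎
$$
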